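\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}[1]{\ensuremath{\mathsf{#1}}}

\title{Outsourced Privacy-Preserving Feature Selection\\ with a Linear Number of Homomorphic Operations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The feature selection algorithm CWC examines features one at a time and discards each one that is not needed to determine the class. Wakiyama, I and Sakamoto showed that it can be fully outsourced under fully homomorphic encryption with $O(kn\log^3 n)$ bit operations, for $k$ binary features and $n$ samples. We reduce this to $O(kn+n\log^3 n(\log\log n)^2)$, using $O(kn)$ encrypted bits of storage. The algorithm is randomized, and on every dataset it returns exactly the output of CWC with probability at least $1-n^{-c}$, for any fixed $c$. Once $k\ge\log^3n(\log\log n)^2$, its cost is linear in the input size, which we show is optimal. We also give a deterministic algorithm with $O(kn\min\{k,\log n\})$ operations, so the earlier bound improves by a factor of at least $\log^2 n$ for every $k$. Both algorithms use one round of communication and no intermediate decryption.
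\end{abstract}

\section{Introduction}

A training set often records many more features than are needed to predict its class labels. Removing the unnecessary ones makes learning cheaper and the resulting model easier to read. Consistency-based methods do this by looking for a set of features that still determines the class of every sample. CWC~\cite{Shin2011,Shin2017} is the basic greedy method of this kind.

Suppose that the owner of a sensitive dataset wants an analyst to run CWC. With \emph{fully homomorphic encryption} (FHE)~\cite{Gentry2009,Chillotti2020}, the owner sends the encrypted table, the analyst computes on the ciphertexts, and the owner decrypts a single reply. This is called \emph{fully outsourced} computation. The analyst can neither branch on the data nor follow an encrypted pointer, so the computation must be a Boolean circuit. Its cost is the number of gates.

Wakiyama, I and Sakamoto~\cite{Wakiyama2025} gave such a circuit with $O(kn\log^3n)$ gates for a table with $n$ rows and $k$ features. It sorts the table once, and then sorts $n$ labels a constant number of times for each feature. Better sorting networks reduce this overhead but cannot remove it, since even one pass of the table through a sorting network costs $\Omega(kn\log n)$ gates.

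We show that the overhead can be made constant as soon as $k$ exceeds a fixed power of $\log n$. The reason is that few rows matter for a typical feature. We assign weights to the features, with total at most $n\log n$, so that an interval of features of weight $w$ can be decided from only $2w$ rows. These rows can be found by sorting short fingerprints. The weights are secret, however, and may be concentrated anywhere in the table. A fixed circuit must therefore spend extra work at positions that it does not know. We arrange this with an encrypted schedule in which only a few blocks of the table have to be moved.

\section{Related Works and Our Contributions}

Private feature selection has been studied for the $\chi^2$ statistic~\cite{Rao2019}, for filter methods under secret sharing~\cite{Li2021}, and for sparse regression~\cite{Akavia2024}. These protocols are interactive and compute other criteria. For CWC, Ono et al.~\cite{Ono2022} gave FHE-based algorithms that compare all pairs of samples from different classes, so their cost is quadratic in $n$. The closest work is~\cite{Wakiyama2025}, whose Theorem~2 is the best previous bound known to us. It uses Batcher's network~\cite{Batcher1968}; substituting the AKS network~\cite{Ajtai1983} gives $O(kn\log^2n)$. Table~\ref{tab} includes both versions. As in that theorem, the data are binary and the order of the features is given.

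\begin{table}[ht]
\centering
\caption{Fully outsourced algorithms for CWC. Time counts homomorphic bit operations.}\label{tab}
\smallskip
\begin{tabular}{llll}
\hline
\textbf{Algorithm}&\textbf{Time}&\textbf{Space}&\textbf{Error}\\ \hline
Wakiyama et al.~\cite{Wakiyama2025}&$O(kn\log^3n)$&$O(kn)$ labels of $\log n$ bits&$0$\\
The same, with AKS&$O(kn\log^2n)$&$O(kn)$ labels of $\log n$ bits&$0$\\
Theorem~\ref{th:det}&$O(kn\min\{k,\log n\})$&$O(kn)$ bits&$0$\\
Theorem~\ref{th:main}&$O(kn+n\log^3n(\log\log n)^2)$&$O(kn)$ bits&$n^{-c}$\\
Lower bound (Theorem~\ref{th:low})&$\Omega(kn)$&&$1/3$\\ \hline
\end{tabular}
\end{table}

Our main result is Theorem~\ref{th:main}. Besides sorting networks, it uses two published tools: Pippenger's self-routing superconcentrators~\cite{Pippenger1996}, in the circuit form used in~\cite{Asharov2021,Koucky2021}, and Spielman's codes~\cite{Spielman1996}. Linear-size hashing from such codes goes back to Ishai et al.~\cite{Ishai2008}.

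Several other ideas also have precedents. Labels for the unprocessed prefix and the selected suffix come from~\cite{Wakiyama2025}. Hamada et al.~\cite{Hamada2021} store secret groups as contiguous segments with boundary flags. Kouck\'y and Kr\'al~\cite{Koucky2021} sort short keys inside blocks whose length is exponential in the key length. Our bound on the total weight is the classical smaller-half argument~\cite{Hopcroft1971}, and shrinking an instance while recursing on a sequence of operations is familiar from offline dynamic algorithms~\cite{Eppstein1994}. Our contributions are the row reduction for CWC (Lemma~\ref{lem:reduce}), its evaluation by a fixed circuit (Lemma~\ref{lem:step}), and the schedule that keeps the total cost linear (Lemmas~\ref{lem:late} and~\ref{lem:deliver}).

\section{Preliminaries}

\subsection{Consistency-Based Feature Selection}

Logarithms are binary, and $[u,v]=\{u,\dots,v\}$. A dataset $(D,F,C)$ has rows $D=[1,n]$ with $n\ge2$, and features $F=[1,k]$. Row $i$ has a vector $x_i\in\{0,1\}^k$ and a class $c_i\in\{0,1\}$. We write $x_i[A]$ for the restriction of $x_i$ to $A\subseteq F$. The set $A$ is \emph{consistent} if any two rows that agree on $A$ have the same class.

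Algorithm~\ref{alg:cwc} is CWC. It examines the features in decreasing order, as do the private algorithms of~\cite{Wakiyama2025}; any other public order is obtained by renaming the columns. Throughout, $S$ denotes its output, and $b_t=1$ iff $t\in S$. Appending all-zero features does not change the decisions on the others, so we may pad $k$ freely.

\begin{algorithm}[ht]
\caption{CWC on plaintexts}\label{alg:cwc}
\begin{algorithmic}[1]
\STATE $A\leftarrow F$;
\FOR{$t=k,k-1,\dots,1$}
\STATE if $A\setminus\{t\}$ is consistent, then $A\leftarrow A\setminus\{t\}$;
\ENDFOR
\RETURN $S=A$;
\end{algorithmic}
\end{algorithm}

The \emph{context} of an interval $J=[u,v]$ is
\[
K_J=[1,u-1]\cup\bigl(S\cap[v+1,k]\bigr),
\]
and we abbreviate $K_{[t,t]}$ to $K_t$. Then
\begin{equation}\label{eq:context}
K_J\subseteq K_t\subseteq K_J\cup J\qquad(t\in J).
\end{equation}
A \emph{witness} for $t$ is a pair of rows that have different classes and agree on $K_t$. By definition, $t\in S$ iff $t$ has a witness. If $F$ is inconsistent, then $S=F$. If $F$ is consistent, then so is $K_J\cup J$, because it is the set held by CWC just before $v$ is examined.

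In a \emph{grouped} dataset the rows are partitioned into groups, and the definitions of consistency and witness apply only to pairs in the same group. The output does not change if we delete a singleton group, or a duplicate of a row within its group.

\begin{lemma}\label{lem:context}
Given a possibly grouped dataset and an interval $J$, split every group according to the values on $K_J$, and keep only the features in $J$. The output of CWC on the resulting grouped dataset is $S\cap J$.
\end{lemma}
\begin{proof}
For $t\in J=[u,v]$ we have $K_t=K_J\cup[u,t-1]\cup(S\cap[t+1,v])$. Hence, if the two runs agree on $[t+1,v]$, they have the same witnesses for $t$. Use descending induction on $t$.
\end{proof}

\subsection{Computation on FHE}

The input is encrypted bit by bit, and the scheme evaluates XOR and AND at unit cost. An algorithm is a straight-line program of such gates. Its \emph{time} is the number of gates, and its \emph{space} is the largest number of encrypted bits stored at once. Adding, comparing or conditionally swapping two $\ell$-bit words takes $O(\ell)$ time. As usual, we do not charge for generating the program, which takes polynomial time and involves no ciphertexts.

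A statement that depends on an encrypted condition is always evaluated, and the condition controls whether its result is written. All arrays have public lengths. Unused cells are \emph{blank}, as indicated by an encrypted flag, and blanks sort last.

In a randomized algorithm, the analyst chooses the program using coins that are independent of the data and need not be secret. Our time and space bounds hold for all outcomes of the coins. The analyst receives only the public keys and the encrypted table, exactly as in~\cite{Wakiyama2025}. Privacy therefore follows from the IND-CPA security of the scheme, and it remains to prove correctness and to count gates.

\section{Method}

\subsection{Sorting, Hashing and Routing on FHE}

\paragraph{Sorting.}
The AKS network~\cite{Ajtai1983} sorts $m$ items with $O(m\log m)$ comparators. For $\ell$-bit records, this takes $O(m\ell\log m)$ time and $O(m\ell)$ space.

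Given $m\le n$ keys of $\ell$ bits, the procedure \op{Group} returns two numbers for each position. Its \emph{label} is the first position with the same key, and its \emph{count} is the number of positions with that key. We sort by (key, position), scan in both directions, and sort back by position. This takes $O(m(\ell+\log n)\log n)$ time and $O(m(\ell+\log n))$ space. Two calls decide consistency: $A$ is inconsistent iff some row has different counts for the keys $x_i[A]$ and $(x_i[A],c_i)$.

\paragraph{Hashing.}
Spielman~\cite{Spielman1996} constructed binary codes of constant rate and relative distance at least a constant $\gamma>0$, whose encoders on $\ell$ bits are circuits of size $O(\ell)$. Fix an error parameter $\lambda\ge\log n$, and put
\[
p=2^{-\lambda}n^{-5}.
\]
A \emph{fingerprint function} encodes its argument and outputs $h=\lceil\gamma^{-1}\ln(1/p)\rceil=O(\lambda)$ coordinates, chosen independently and uniformly by the analyst. Two fixed distinct strings collide with probability at most $(1-\gamma)^h\le p$.

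The procedure \op{HGroup} draws a fresh fingerprint function and applies \op{Group} to the fingerprints of the keys. It takes
\begin{equation}\label{eq:hgroup}
O\bigl(m(\ell+\lambda\log n)\bigr)
\end{equation}
time, and it returns the same result as \op{Group} except with probability at most $m^2p$.

\paragraph{Routing.}
We use the following theorem of Pippenger~\cite{Pippenger1996}; for the circuit formulation, see~\cite[Section~2.1]{Asharov2021} and~\cite[Section~1.2]{Koucky2021}. For every $m$ there is a directed acyclic graph with $m$ inputs, $m$ outputs and $O(m)$ edges, together with a Boolean circuit of size $O(m\log m)$. Given the indicator vectors of equally many inputs and outputs, the circuit marks the edges of vertex-disjoint paths joining the two sets.

\begin{lemma}\label{lem:gather}
Given $m$ words of $\ell$ bits, of which at most $y\le m$ are marked, we can \emph{gather} the marked words, in some order, into an array of $y$ cells in $O(m(\ell+\log m))$ time. Afterwards, words of any length $\ell'$ can be sent from the occupied cells back to the corresponding original positions in $O(m\ell')$ time.
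\end{lemma}
\begin{proof}
Count the marked words, say $z$, and find paths from their positions to the first $z$ outputs. Each non-input vertex takes the OR of the words on its marked incoming edges, at a cost of $O(\ell)$ per edge. Keep the first $y$ outputs. To send words back, use the same marked edges in reverse.
\end{proof}

\subsection{A Deterministic Algorithm for Private CWC}

A group with $r$ features has at most $2^{r+1}$ distinct rows, counting the class bit. Once duplicates are removed, such groups can be sorted with $O(r)$ comparators per row, however large $n$ is.

We store a grouped dataset as an array in which each group is a contiguous \emph{segment}, with an encrypted flag on its first cell. Suppose that each cell holds a key and a value, where the value consists of $r'$ features and the class. The procedure \op{Regroup} has three steps.
\begin{enumerate}
\item Sort each segment by (key, value), and mark each cell that equals its predecessor in the segment.
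\item Sort each segment by (mark, key, value), so that the marked cells come last.
\item Start an additional segment at every change of key and at every marked cell.
\end{enumerate}
This splits the groups by key and turns duplicates into singleton groups. The values in each new segment are distinct, so it has at most $2^{r'+1}$ cells.

\begin{lemma}\label{lem:local}
Let $r$ be a power of two. For a grouped dataset with $m$ rows, $r$ features and segments of length at most $s=2^{r+1}$, the output of CWC can be computed in $O(mr^2)$ time and $O(mr)$ space.
\end{lemma}
\begin{proof}
We first sort all segments of $O(r)$-bit records in $O(mr^2)$ time. Process the windows $[as+1,(a+2)s]\cap[1,m]$ for $a=0,1,\dots$ in turn. In each window, number the pieces of segments that it contains, using an $O(r)$-bit counter, and sort the window by (piece number, record). This sorts each piece in place. Every segment lies entirely in some window and is sorted there, and sorting a piece of it later changes nothing. The windows have length at most $2s$ and total length at most $2m$, which gives the bound.

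If $r=1$, the feature is selected iff some segment contains both classes, and one scan decides this. Otherwise, let $J_1$ and $J_2$ be the left and right halves of the features. Apply \op{Regroup} to a copy of the array, with key $x_i[J_1]$ and value $(x_i[J_2],c_i)$, and recurse. By Lemma~\ref{lem:context}, this gives $S\cap J_2$. Then do the same with value $(x_i[J_1],c_i)$, using as key $x_i[J_2]$ with the unselected coordinates set to zero. This gives $S\cap J_1$.

The time satisfies $T(r)=2T(r/2)+O(mr^2)$, so $T(r)=O(mr^2)$. The space is $O(mr+mr/2+\cdots)=O(mr)$.
\end{proof}

Algorithm~\ref{alg:det} applies this lemma to blocks of about $\log n$ features. The labels $L_j$ and $Q$ play the roles of $L$ and $PostL$ in~\cite{Wakiyama2025}, but are computed only at block boundaries.

\begin{algorithm}[ht]
\caption{Deterministic private CWC, for $k\ge\log n$}\label{alg:det}
\begin{algorithmic}[1]
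\STATE split $F$ into blocks $I_1,\dots,I_N$ of length $r$, the least power of two with $r\ge\log n$;
\STATE $L_0(i)\leftarrow1$ and $Q(i)\leftarrow1$ for all $i$;
\STATE for $j=1,\dots,N$, let $L_j$ be the \op{Group} labels of the keys $(L_{j-1}(i),x_i[I_j])$;
\FOR{$j=N,\dots,1$}
\STATE apply \op{Regroup} to all rows, as one segment, with key $(L_{j-1}(i),Q(i))$ and value $(x_i[I_j],c_i)$;
\STATE compute $b[I_j]$ by Lemma~\ref{lem:local};
\STATE $Q\leftarrow$ the \op{Group} labels of the keys $(Q(i),x_i[I_j]\wedge b[I_j])$;
\ENDFOR
\RETURN $(b_1,\dots,b_k)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:det}
CWC can be simulated deterministically on ciphertexts in $O(kn\min\{k,\log n\})$ time and $O(kn)$ space.
\end{theorem}
\begin{proof}
For $k\ge\log n$, use Algorithm~\ref{alg:det}. By induction, at Line~5 two rows have the same key iff they agree on $K_{I_j}$. Lemma~\ref{lem:context} then gives correctness. There are $N=O(k/\log n)$ blocks, and each costs $O(n\log^2n)$ time. The labels occupy $O(Nn\log n)=O(kn)$ bits.

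For $k<\log n$, pad the number of features to a power of two $r<2k$, and let $s=2^{r+1}$. If $n\le s$, apply Lemma~\ref{lem:local} directly. Otherwise, put the first $s$ rows in a buffer. Repeatedly append up to $s$ further rows, perform the first two steps of \op{Regroup} with an empty key, and keep the first $s$ cells. The buffer always contains every distinct row seen so far. This costs $O(r^2)$ per row, and we finish by applying Lemma~\ref{lem:local} to the buffer.
\end{proof}

\subsection{Private CWC in Linear Time}

\paragraph{Weights and row reduction.}
Let $P_t$ be the partition of the rows by their values on $[1,t]$. Feature $t$ divides each part of $P_{t-1}$ into two sides, one of which may be empty. The rows on the smaller side are \emph{light at $t$}; in a tie, we take the side with value $1$. Let $w_t$ be the number of rows that are light at $t$, and let $w(J)=\sum_{t\in J}w_t$. Each time a row is light, the size of its part at least halves. Therefore
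\begin{equation}\label{eq:total}
w(F)\le n\log n.
\end{equation}
The weights do not depend on $S$, so they can be computed before any feature is decided.

For a set $R$ of rows and an interval $J$, define $\op{Reduce}(R,J)$ in two steps. First, among rows of $R$ that agree on $K_J\cup J$, keep only one. Then delete every row that agrees on $K_J$ with no other remaining row. Say that $R$ \emph{suffices} for $J$ if it contains a witness for every $t\in S\cap J$.

\begin{lemma}\label{lem:reduce}
$\op{Reduce}(R,J)$ has at most $2w(J)$ rows. If $F$ is consistent and $R$ suffices for $J$, then $\op{Reduce}(R,J)$ suffices for $J$.
\end{lemma}
\begin{proof}
Let $J=[u,v]$. Two rows in the same part of $P_{t-1}$, neither of which is light at $t$, lie in the same part of $P_t$. By induction, two rows that agree on $[1,u-1]$ and are light nowhere in $J$ agree on $J$.

Partition the output by the values on $K_J$. Each part has $a\ge2$ rows, which agree on $[1,u-1]$ and are pairwise different on $J$. Hence at least $a-1\ge a/2$ of them are light somewhere in $J$. The whole dataset has at most $w(J)$ such rows, which proves the first claim.

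Now let $i,i'\in R$ be a witness for $t\in J$. Their representatives after the first step agree with them on the consistent set $K_J\cup J$, and so have the classes $c_i$ and $c_{i'}$, respectively. By~\eqref{eq:context}, the representatives form a witness for $t$. They are distinct and agree on $K_J$, so both survive the second step.
\end{proof}

\paragraph{Parameters.}
Let $\log n\le\lambda\le\sqrt n$. We assume that $n$ exceeds a sufficiently large absolute constant, since otherwise Theorem~\ref{th:det} gives $O(k)$ time. Let $B=2^H$ be the least power of two with $B\ge\lambda\log n$, and let $\mu$ be the least power of two with $\mu\ge n/(BH)$. Put $X=\lceil H\log n\rceil$. Then
\begin{equation}\label{eq:par}
8\le H=O(\log\lambda),\qquad n\le\mu BH\le2n,\qquad B\log n\le BX\le n.
\end{equation}
By~\eqref{eq:hgroup}, \op{HGroup} takes only $O(mB)$ time on $m\le n$ keys of $O(B)$ bits. We also use the rounded weights
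\[
\omega_t=1+\lfloor w_t/\mu\rfloor,\qquad \omega(J)=\sum_{t\in J}\omega_t,
\]
which satisfy $w(J)\le\mu\,\omega(J)$.

Until the proof of Theorem~\ref{th:main}, assume that $B<k\le2n$. After padding, split $F$ into blocks $I_1,\dots,I_N$ of length $B$, so that $N\ge2$ and $NB=O(k)=O(n)$. The algorithm has three components: computing the weights, deciding features within a block, and scheduling the blocks. The correctness claims in the next lemmas assume that no call of \op{HGroup} errs. Their cost bounds are unconditional.

\paragraph{Computing the weights.}
We cannot afford to sort the whole table. It is enough to sort the $O(n)$ pieces of rows at which the partitions branch.

\begin{lemma}\label{lem:weights}
The \op{Group} labels $L_j$ of the partitions $P_{jB}$, for $0\le j\le N$, and all weights $w_t$ can be computed in $O(kn+nB\log n)$ time and $O(kn)$ space.
\end{lemma}
\begin{proof}
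Obtain $L_j$ and its counts by applying \op{HGroup} to the keys $(L_{j-1}(i),x_i[I_j])$. This takes $O(NnB)=O(kn)$ time in total.

Mark the pair $(i,j)$ if $L_j(i)=i$ and the count of $i$ under $L_j$ is smaller than under $L_{j-1}$. A part of $P_{(j-1)B}$ that splits into $a\ge2$ parts of $P_{jB}$ contributes $a\le2(a-1)$ marks, one for each new part. A part that does not split contributes none. The number of parts grows by at most $n-1$ overall, so there are at most $2n$ marks. Gather the marked records
\[
\bigl(j,\ L_{j-1}(i),\ x_i[I_j],\ \text{count of $i$ under $L_j$}\bigr)
\]
from the $nN$ candidates into $2n$ cells, in $O(kn)$ time. Sort them lexicographically, in $O(nB\log n)$ time.

Now take $u=1,\dots,B$ in turn, and write $t=(j-1)B+u$. Consider the maximal runs of records that agree on $j$, on $L_{j-1}$, and on the first $u-1$ bits of the block. Their boundary flags are obtained from those for $u-1$ in $O(n)$ time. These runs represent exactly the parts of $P_{t-1}$ that lie in a part of $P_{(j-1)B}$ split by $I_j$. Feature $t$ is constant on all other parts of $P_{t-1}$, so those contribute nothing to $w_t$.

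Scan the records. Within each run, add up the counts separately for the two values of bit $u$. At the end of the run, add the smaller sum to an accumulator, which is reset whenever $j$ changes. After $O(n\log n)$ time, the last record with index $j$ holds $w_t$. Gather these at most $N$ pairs $(j,w_t)$ in $O(n\log n)$ time. Write them into an initially zero table by comparing each pair with each block index, in $O(N^2\log n)$ time.

Over all $u$, this costs $O(nB\log n+BN^2\log n)$. The second term is $O(kn)$, since $BN=O(k)$ and $N\log n=O(n)$. Every stage fits in $O(nNB)=O(kn)$ space.
\end{proof}

\paragraph{Deciding features within a block.}
The \emph{packet} of block $j$ consists of $j$, the weights $\omega_t$ for $t\in I_j$, and the $n$ records $(L_{j-1}(i),x_i[I_j],c_i)$. It has $W=O(nB)$ bits. While the block is being processed, each record also carries a label $Q(i)$ that identifies the values of row $i$ on $S\cap[jB+1,NB]$.

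Let $J=[u,v]\subseteq I_j$ have encrypted endpoints, and suppose that $b_s$ is known for all $s>v$. Take the labels $L_{j-1}(i)$ and $Q(i)$ together with $x_i[I_j]$, and set coordinate $s$ of the latter to zero unless $s<u$, or $s>v$ and $b_s=1$. This is an $O(B)$-bit key for agreement on $K_J$. Keeping the coordinates in $J$ as well gives a key for $K_J\cup J$. The blank flag is included in every key. For an array $R$ of $m\le n$ cells, we obtain two procedures.
\begin{itemize}
\item $\op{Test}(R,t)$ decides whether $R$ contains a witness for $t$. It compares the \op{HGroup} counts of the nonblank rows for the key of $K_t$, with and without the class.
\item $\op{Reduce}_d(R,J)$ calls \op{HGroup} for $K_J\cup J$ and for $K_J$. It marks each nonblank row that is first among those with its $(K_J\cup J)$-key and whose two counts differ. These rows form $\op{Reduce}(R,J)$. It gathers them into $m_d=2^{d+1}\mu$ cells.
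\end{itemize}
Both take $O(mB+B\log n)$ time, including the computation of the masks. If $\omega(J)<2^d$, then $m_d$ cells are enough, by Lemma~\ref{lem:reduce}. By~\eqref{eq:par}, $m_{H+1}=4\mu B\le n$.

Algorithm~\ref{alg:step} combines these procedures. Its recursion tree and array lengths are public. The intervals are encrypted, and they affect only masks and conditional writes. A call with an empty interval passes empty intervals to its children and writes nothing. Likewise, a \op{Step} on a finished block writes nothing.

\begin{algorithm}[ht]
\caption{One \op{Step} on block $I_j$, where $R_0$ is the array of all $n$ records}\label{alg:step}
\begin{algorithmic}[1]
\STATE $v\leftarrow$ the largest undecided feature in $I_j$;
\STATE $J=[u,v]\leftarrow$ the longest, possibly empty, interval of $I_j$ ending at $v$ with $\omega(J)<2B$;
\STATE $\op{Solve}_{H+1}(\op{Reduce}_{H+1}(R_0,J),J)$;
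\STATE if $u-1\in I_j$, then $b_{u-1}\leftarrow\op{Test}(R_0,u-1)$;
\medskip
\STATE \textbf{procedure} $\op{Solve}_d(R,[u,v])$:
\STATE \quad if $d=0$, then return;
\STATE \quad $t\leftarrow$ the largest element of $[u,v]$ with $\omega([t,v])\ge\omega([u,v])/2$;
\STATE \quad $\op{Solve}_{d-1}(\op{Reduce}_{d-1}(R,[t+1,v]),[t+1,v])$;
\STATE \quad $b_t\leftarrow\op{Test}(R,t)$;
\STATE \quad $\op{Solve}_{d-1}(\op{Reduce}_{d-1}(R,[u,t-1]),[u,t-1])$;
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:step}
A \op{Step} takes $O(nB)$ time and space. If $F$ is consistent, then $q_j=\lfloor\omega(I_j)/B\rfloor$ successive \op{Step}s correctly decide all features in $I_j$.
\end{lemma}
\begin{proof}
We show by induction on $d$ that $\op{Solve}_d(R,J)$ decides $J$ correctly under three conditions: $\omega(J)<2^d$, the set $R$ suffices for $J$, and all features to the right of $J$ are correctly decided. For $d=0$ the interval is empty, since every $\omega_t\ge1$.

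Let $d>0$ and let $J$ be nonempty. The choice of $t$ gives both subintervals a rounded weight of at most $\omega(J)/2<2^{d-1}$. The set $R$ suffices for both. By Lemma~\ref{lem:reduce} and induction, Line~8 decides $[t+1,v]$ correctly. The context $K_t$ is now known, and $R$ contains a witness for $t$ iff $t\in S$. Thus Line~9 is correct. The context of $[u,t-1]$ is then known, so Line~10 is correct for the same reason as Line~8.

The set $R_0$ suffices for every interval, and $2B=2^{H+1}$. Hence all decisions of a \op{Step} are correct. By the maximality of $J$ in Line~2, a \op{Step} that does not finish the block decides features of total rounded weight at least $2B$. Since $q_j\ge1$, we have $\omega(I_j)<(q_j+1)B\le2q_jB$. So $q_j$ \op{Step}s finish the block.

Lines~1--4, apart from \op{Solve}, cost $O(nB)$. For $1\le d\le H+1$, there are $2^{H+1-d}$ calls of $\op{Solve}_d$. Apart from its recursive calls, each costs $O(m_dB+B\log n)$, including a scan to find $t$ and the conditional write of $b_t$. The sum is
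\[
O\Bigl(\sum_{d=1}^{H+1}2^{H+1-d}\bigl(2^{d+1}\mu B+B\log n\bigr)\Bigr)
=O(H\mu B^2+B^2\log n)=O(nB),
\]
by~\eqref{eq:par}. The space is at most the time plus the size of the packet.
\end{proof}

\paragraph{Scheduling the blocks.}
Since $\omega(I_j)\le B+w(I_j)/\mu$, inequalities~\eqref{eq:total} and~\eqref{eq:par} give
\begin{equation}\label{eq:excess}
\sum_{j=1}^N(q_j-1)\le\frac{n\log n}{\mu B}\le X.
\end{equation}
Thus $N+X$ \op{Step}s are enough in total. The difficulty is to bring each packet to the right place without knowing the $q_j$. Sorting all packets would cost a factor $\log N$ on every input bit.

We avoid this by leaving slack. The circuit has \emph{slots} $0,1,\dots,2N+X-1$, each of which performs one \op{Step}. The \emph{home} of block $j$ is slot $2(N-j)$. Its actual starting slot $\sigma_j$ is defined by
\begin{equation}\label{eq:sigma}
\sigma_N=0,\qquad \sigma_{j-1}=\max\{\sigma_j+q_j,\ 2(N-j+1)\}\quad(j=N,\dots,1).
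\end{equation}
Call block $j$ \emph{late} if it does not start at its home.

\begin{lemma}\label{lem:late}
At most $X$ blocks are late. The ranges $[\sigma_j,\sigma_j+q_j-1]$ are disjoint, occur in the order $j=N,\dots,1$, and lie within the available slots.
\end{lemma}
\begin{proof}
Let $\delta_j=\sigma_j-2(N-j)\ge0$. Then $\delta_N=0$ and $\delta_{j-1}=\max\{\delta_j+q_j-2,0\}$. If $\delta_{j-1}>0$, then $\delta_{j-1}-\delta_j=(q_j-1)-1$. Otherwise $\delta_{j-1}-\delta_j\le0\le q_j-1$. Summing over $j$ and using~\eqref{eq:excess}, we obtain
\[
\delta_0+\bigl|\{0\le j<N:\delta_j>0\}\bigr|\le X.
\]
This bounds the number of late blocks and gives $\sigma_0\le2N+X$. The remaining claims follow from $\sigma_j+q_j\le\sigma_{j-1}$.
\end{proof}

\begin{lemma}\label{lem:deliver}
Every packet $j$ can be delivered to slot $\sigma_j$ in total time $O(kn+nBX\log X)$. If the slots are executed in order, $O(kn)$ space is enough.
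\end{lemma}
\begin{proof}
A packet that is not late reaches its home by one conditional copy. For the late packets, we prepare the slots in batches of $2N$, and execute each batch before preparing the next. Let $y=\min\{N,X\}$.

For one batch, mark the late packets that start in it and the slots where they start. Comparing all pairs takes $O(N^2\log n)=O(NW)$ time. Gather the marked packets, with their values $\sigma_j$, into an array $A$ of $y$ cells. Gather the numbers of the marked slots into an array $A'$ of $y$ cells, and retain the paths used.

The two arrays contain the same distinct slot numbers, and we align them as follows. Attach to each entry of $A'$ its position. Sort both arrays by slot number, copy the positions from $A'$ to $A$, and sort $A$ by these positions. Each packet now occupies the cell into which its slot number was gathered. Send it back along the retained path, using Lemma~\ref{lem:gather}.

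A batch takes $O(NW+yW\log X)$ time and $O(NW)=O(kn)$ space. There are at most $2+X/N$ batches, and $(2+X/N)y\le3X$. The total time is therefore $O(NW+XW\log X)$.
\end{proof}

\begin{algorithm}[ht]
\caption{Randomized private CWC, for $B<k\le2n$}\label{alg:main}
\begin{algorithmic}[1]
\STATE compute the labels $L_j$ and the weights by Lemma~\ref{lem:weights};
\STATE use $L_N$ to compute a bit $e$ that equals $1$ iff $F$ is inconsistent;
\STATE form the packets, compute all $q_j$ and $\sigma_j$, and set $Q(i)\leftarrow1$ for all $i$;
\FOR{each slot $0,1,\dots,2N+X-1$, prepared as in Lemma~\ref{lem:deliver}}
\STATE if a packet arrives, make its block $I_j$ the current block, with all features undecided;
\STATE perform one \op{Step} on the current block;
\IF{this \op{Step} decided the last undecided feature of the block}
\STATE copy the decisions $b[I_j]$ into the output vector;
\STATE $Q\leftarrow$ the \op{HGroup} labels of the keys $(Q(i),x_i[I_j]\wedge b[I_j])$;
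\ENDIF
\ENDFOR
\RETURN $(b_1\vee e,\dots,b_k\vee e)$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
Let $\log n\le\lambda\le\sqrt n$. For every $k$, there is a randomized algorithm on ciphertexts that, on every dataset, returns the output of CWC with probability at least $1-2^{-\lambda}$. It uses $O(kn)$ space and
\[
O\bigl(kn+n\lambda\log^2n\,\log\lambda\,\log\log n\bigr)
\]
time. In particular, for every fixed $c\ge1$, error probability $n^{-c}$ is achieved in time
\[
O\bigl(kn+n\log^3n(\log\log n)^2\bigr).
\]
\end{theorem}
\begin{proof}
\emph{Case $k\le B$.} Theorem~\ref{th:det} gives time $O(nB\log n)=O(n\lambda\log^2n)$, with no error.

\smallskip
\emph{Case $B<k\le2n$.} Use Algorithm~\ref{alg:main}, and suppose first that no call of \op{HGroup} errs. If $F$ is inconsistent, then $e=1$ and the output is correct. Otherwise, Lemmas~\ref{lem:late} and~\ref{lem:deliver} show that the blocks are loaded in decreasing order, and that block $j$ receives at least $q_j$ \op{Step}s. If $Q$ is correct when the block is loaded, then Lemma~\ref{lem:step} shows that the block is decided correctly. Line~9 then makes $Q$ correct for the next block. By induction, the output is $S$.

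A \op{Step} calls \op{HGroup} $O(B)$ times. The total number of calls is thus $O((N+X)B)=O(n)$. Each call uses fresh coins, and its keys are fixed once the earlier coins are fixed. The error probability is therefore $O(n^3p)$, which is at most $2^{-\lambda}$ for large $n$.

Lines~1--3 take $O(kn+nB\log n)$ time. Line~8 compares the current index with every block index and copies conditionally, in $O(NB)=O(n)$ time. Hence each slot costs $O(nB)$. Adding the cost of delivery, we obtain
\[
O(kn+nBX\log X).
\]
Here $B=O(\lambda\log n)$, $X=O(\log\lambda\log n)$ and $\log X=O(\log\log n)$, which gives the stated time. The space is $O(kn)$, by Lemmas~\ref{lem:weights}, \ref{lem:step} and~\ref{lem:deliver}.

\smallskip
\emph{Case $k>2n$.} After padding, split $F$ into windows $U_1,\dots,U_M$ of $n$ features each. Call a window \emph{splitting} if some two rows first differ in it. There are at most $n-1$ splitting windows, because each strictly refines the prefix partition. If $F$ is consistent, the two rows of a witness for $t$ first differ at $t$. In that case only splitting windows meet $S$.

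Draw independent fingerprint functions $\varphi_j$ and $\psi_j$ for each window. Start with $L_0=Q=(1,\dots,1)$. For $j=1,\dots,M$, let $L_j$ be the exact \op{Group} labels of the keys $(L_{j-1}(i),\varphi_j(x_i[U_j]))$. Compute the inconsistency bit $e$ from $L_M$. Then, for $j=M,\dots,1$, do the following.
\begin{enumerate}
\item Run Algorithm~\ref{alg:main} on the dataset whose features are the bits of $L_{j-1}$ and $Q$, followed by $U_j$. It has $n+O(\log n)$ features, a number between $B+1$ and $2n$.
\item Let $b[U_j]$ be its decisions on $U_j$ if $L_j\ne L_{j-1}$, and zero otherwise.
\item Replace $Q$ by the \op{Group} labels of the keys $(Q(i),\psi_j(x_i[U_j]\wedge b[U_j]))$.
\end{enumerate}
Finally, OR the bit $e$ into every output bit.

Rows that have received different labels keep different labels under these updates. It is therefore enough to exclude three events:
\begin{enumerate}
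\item[(a)] some pair of rows collides under $\varphi_j$ in the first window where it differs;
\item[(b)] some pair of rows, masked by the true set $S$, collides under $\psi_j$ in the last window where it differs on $S$;
\item[(c)] Algorithm~\ref{alg:main} errs on the input it receives for some splitting window.
\end{enumerate}
Their total probability is at most $n^2p+n\cdot O(n^3p)=O(2^{-\lambda}/n)$, which is at most $2^{-\lambda}$ for large $n$.

Suppose that none occurs. Then all $L_j$ and $e$ are correct, and $L_j\ne L_{j-1}$ holds exactly for the splitting windows. If $F$ is inconsistent, we are done. Otherwise, use descending induction on $j$. Since (b) does not occur, correct decisions on the later windows give correct labels $Q$. In step~1, CWC examines all of $U_j$ while the label bits are still present. By Lemma~\ref{lem:context}, it selects $S\cap U_j$ there. Thus step~2 is correct on splitting windows, and it correctly returns zero on the others.

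Since $\lambda\le\sqrt n$, each window takes $O(n^2)$ time, and the total is $O(Mn^2)=O(kn)$. The same quantity bounds the space.

\smallskip
The last statement follows by taking $\lambda=c\log n$.
\end{proof}

\subsection{A Matching Lower Bound}

A linear number of gates is necessary even for randomized algorithms, because a constant fraction of the table must be read.

\begin{theorem}\label{th:low}
Let $n\ge12$ and $k\ge2$. Any algorithm on ciphertexts that returns the output of CWC with probability at least $2/3$ on every consistent dataset takes at least $kn/24$ time.
\end{theorem}
\begin{proof}
Fix a row $i$ and a feature $t<k$. Give all other rows the zero vector and class $0$. Give row $i$ class $1$ and a single $1$, at feature $k$. Then $S=\{k\}$. Changing bit $t$ of row $i$ to $1$ gives $S=\{t\}$. Both datasets are consistent.

With probability at least $1/3$, the chosen program is correct on both, and so it reads bit $(i,t)$. Hence some program reads at least $n(k-1)/3\ge kn/6$ input bits. A program with $G$ gates and $k$ outputs reads at most $2G+k$ bits. Since $k\le kn/12$, we get $G\ge kn/24$.
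\end{proof}

\section{Discussion}

By Theorems~\ref{th:main} and~\ref{th:low}, fully outsourced CWC with inverse-polynomial error has complexity $\Theta(kn)$ whenever $k\ge\log^3n(\log\log n)^2$. Taking $\lambda=\log^2n$ makes the error $n^{-\log n}$ and raises this threshold by one factor of $\log n$.

The improvement does not depend on the AKS network. Every sort in Theorem~\ref{th:det} involves $2^{O(\min\{k,\log n\})}$ cells, so Batcher's network gives deterministic time $O(kn\min\{k,\log n\}^2)$. This already improves on~\cite{Wakiyama2025} with the same building blocks. In Theorem~\ref{th:main}, Batcher's network with $B=\Theta(\lambda\log^2n)$ keeps \op{HGroup} at $O(mB)$ time, and the same proof gives $O(kn+n\log^5n)$ for $\lambda=\Theta(\log n)$. These results are asymptotic. We have not implemented the algorithms, and the codes and superconcentrators carry large constants.

Two complexity questions remain open. We do not know whether linear time can be achieved deterministically for a growing number of features. We also do not know how far the additive term in Theorem~\ref{th:main} can be reduced. Extensions to multi-valued features and to several data owners, both raised in~\cite{Wakiyama2025}, are not treated here.

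\end{document}
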